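# Any Coupling on One Path: The Price of Marginal Preservation in Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The $c$-rectified flow of [Liu22] is a majorize-minimization (MM) method for optimal transport. Its surrogate $F^+(Y\mid X)$ is the least kinetic energy of a process that has endpoint coupling $Y$ and, at every time, the marginal law of the linear interpolation of $X$. We ask when this surrogate is finite and how far it lies above the cost that it majorizes.

At the independent coupling of a standard Gaussian with an arbitrary target, we show that *every* coupling can be realized along the flow matching path, with extra energy at most 18 times the minimal training loss. The bound is dimension-free, needs only a second moment, and is sharp up to the constant for every target.

At a bi-Lipschitz straight coupling, we estimate the surrogate from both sides by a congested routing problem. For doubling sources, it agrees with the cost up to a quadratic error if and only if the source supports a Poincaré inequality.

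## 1 Introduction

Let $\pi_0,\pi_1$ be distributions on $\mathbb R^d$ with finite second moments. A coupling $X=(X_0,X_1)$ has a transport cost $\mathsf C(X)=\mathbb E\|X_1-X_0\|^2$ and a linear interpolation $X_t=(1-t)X_0+tX_1$. For a second coupling $Y$, consider

$$
F^+(Y\mid X)=\inf_{\omega}\ \mathbb E\int_0^1\|\dot\omega_t\|^2dt
\quad\text{s.t.}\quad \mathrm{Law}(\omega_0,\omega_1)=\mathrm{Law}(Y),\quad \mathrm{Law}(\omega_t)=\mathrm{Law}(X_t)\ \ \forall t, \tag{1}
$$

where $\omega$ ranges over processes with absolutely continuous paths. This function appears in [Liu22, Section 5.4]. It majorizes $\mathsf C(Y)$, touches it at $Y=X$, and is minimized by the $c$-rectified coupling of $X$ for the quadratic cost.

Its values at other couplings are left unexamined there. It is not even clear that they are finite. Rectification picks the cheapest process with given marginals and accepts whatever coupling results, whereas (1) prescribes the coupling as well.

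**This work.** We study the *slack*

$$\Delta(Y\mid X)=F^+(Y\mid X)-\mathsf C(Y)\ \ge 0,$$

which is the price of holding all the intermediate marginals fixed. We treat the two ends of the algorithm: the independent coupling from which it starts, and the regular straight couplings at which it can stop.

**The independent coupling.** Let $\pi_0=\mathcal N(0,I)$, let $X$ be independent, and let

$$\ell=\int_0^1\mathbb E\big\|X_1-X_0-\mathbb E[X_1-X_0\mid X_t]\big\|^2dt$$

be the minimal training loss of rectified flow [LGL22]. Theorem 3.1 shows that, for every target and every dimension,

$$\mathsf C(X)+\ell\ \le\ \sup_Y F^+(Y\mid X)\ \le\ \mathsf C(X)+18\,\ell .$$

Thus the optimal transport map, or any other generator of $\pi_1$, is the endpoint coupling of a process with exactly the flow matching marginals and comparable energy. The target may be discrete, singular or heavy-tailed. The proof is a chaining argument carried out on paths. Each particle holds a guess of its destination, improves the guess at geometrically spaced times, and pays only for the information in the next guess.

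**Straight couplings.** The situation changes once $X$ is deterministic. If $X$ is a bi-Lipschitz straight coupling, (1) reduces to a problem with a constant marginal law. Theorem 4.1 solves that problem, for any measure, up to universal constants. Theorem 5.1 then shows, for doubling $\pi_0$, that the slack is at most quadratic in the distance from $Y$ to $X$ exactly when $\pi_0$ supports a Poincaré inequality. Quadratic slack is the key property of the first-order surrogates used in MM theory [Mai13].

**Notation.** We write $F(\omega)=\mathbb E\int\|\dot\omega_t\|^2dt$ for the energy, $I(\cdot\,;\cdot)$ for mutual information in nats, and $V=\mathbb E\|X_1-\mathbb EX_1\|^2$. The probability space is enlarged whenever fresh randomness is needed.

**Outline.** Section 2 gives background. Section 3 treats the independent coupling. Section 4 studies constant marginal laws, and Section 5 applies the result to straight couplings. Section 6 lists open questions.

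## 2 Background of the Surrogate

**Incompressible flows.** When $\mathrm{Law}(X_t)$ is Lebesgue measure on a domain for all $t$, (1) is Brenier's least action problem for generalized incompressible flows [Bre89]. Finiteness is known on the torus, the cube and their measure-preserving Lipschitz images [AF09]. Regular time-dependent densities on the torus have been used as perturbations of this setting [Bar19].

On the cube with $d\ge3$, Shnirelman [Shn94] bounded the action distance by the $L^2$ distance to the power $2/(d+4)$. Schiffer and Zizza obtained the sharp power $1$ [SZ24] and a planar analogue [SZ26]. Their constructions give deterministic flows, which we do not attempt. These results do not cover flow matching paths, which may split into arbitrarily many components, and they give no necessary and sufficient condition on the measure.

**General costs.** Expanding the square gives

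$$\Delta(Y\mid X)=\inf_\omega\mathbb E\int_0^1\|\dot\omega_t-(\omega_1-\omega_0)\|^2dt, \tag{2}$$

under the constraints of (1). Suppose that $aI\preceq\nabla^2c\preceq bI$. In the Taylor expansion of $c(\dot\omega_t)$ around $\omega_1-\omega_0$, the linear term integrates to zero. So the slack for the cost $c$ lies between $\frac a2\Delta$ and $\frac b2\Delta$, and our slack estimates apply to all such costs.

**Two general facts.** First, $F^+(\cdot\mid X)$ is lower semicontinuous under weak convergence of couplings. Indeed, path laws with a fixed initial law and bounded energy are tight in $C([0,1];\mathbb R^d)$. The constraints pass to the limit, and the energy is lower semicontinuous.

Second, let $U$ have absolutely continuous paths with $\mathbb E\int\|\dot U_t\|dt<\infty$, and put $v_t(z)=\mathbb E[\dot U_t\mid U_t=z]$. Suppose that $\int\mathbb E\|v_t(U_t)\|^2dt<\infty$. The superposition principle [AGS08, Theorem 8.2.1] gives a process $Z$ with $\dot Z_t=v_t(Z_t)$ and the same marginal laws as $U$. We call $Z$ a rectified flow of $U$. Uniqueness is not needed.

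**The Gaussian channel.** For independent $X_0\sim\mathcal N(0,I)$ and $X_1\sim\pi_1$, define

$$m(s)=\mathbb E\big\|X_1-\mathbb E[X_1\mid X_0+sX_1]\big\|^2,\qquad J(s)=I(X_1;X_0+sX_1).$$

Then $m(s)\le\min\{V,d/s^2\}$. The I-MMSE formula [GSV05] states that $J(s)=\int_0^s r\,m(r)\,dr$. Hence $J(s)\to0$ as $s\to0$, and Fubini's theorem gives

$$\int_0^\tau\frac{J(s)}{s^2}\,ds\le\int_0^\tau m(s)\,ds. \tag{3}$$

Since $X_1-X_0=(X_1-X_t)/(1-t)$, the substitution $s=t/(1-t)$ yields

$$\ell=\int_0^\infty m(s)\,ds\le2\sqrt{dV}.$$

The velocity field is a gradient here [Liu22, Section 5.1], so $\ell$ is also the minimal loss of the first $c$-rectification for $c=\|\cdot\|^2$.

## 3 The Surrogate at the Independent Coupling

Section 3.1 states the bound and discusses its sharpness. Section 3.2 gives the basic move, and Section 3.3 assembles the process.

### 3.1 Every Coupling Is Realizable

**Theorem 3.1.** *Let $\pi_0=\mathcal N(0,I)$, let $\pi_1$ have a finite second moment, and let $X$ be their independent coupling.*

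*i) For every coupling $Y$ of $\pi_0,\pi_1$ and every $\tau>0$,*

$$F^+(Y\mid X)\le\mathsf C(X)+18\int_0^\tau m(s)\,ds+\frac9\tau\min\{I(Y_0;Y_1),\,2d\}.$$

*ii) $\ \mathsf C(X)+\ell\le\sup_YF^+(Y\mid X)\le\mathsf C(X)+18\ell$.*

*iii) For every coupling $Y$, $\ \Delta(Y\mid X)\le\min\big\{36\,\ell,\ 52\sqrt{V\,I(Y_0;Y_1)}\big\}$.*

*Proof.* Part i) is proved in Section 3.3. For the other parts, put $\bar Y=(-Y_0,Y_1)$. This is again a coupling, with the same mutual information as $Y$, and

$$\mathsf C(Y)+\mathsf C(\bar Y)=2\,\mathsf C(X). \tag{4}$$

ii) Letting $\tau\to\infty$ in i) gives the upper bound. A rectified flow $Z$ of $(X_t)$ has energy $\mathsf C(X)-\ell$, so $Y=(Z_0,Z_1)$ satisfies $\mathsf C(Y)\le\mathsf C(X)-\ell$. By (4),

$$F^+(\bar Y\mid X)\ge\mathsf C(\bar Y)\ge\mathsf C(X)+\ell.$$

iii) Let $b$ be the infimum over $\tau$ of the last two terms in i). Then $b\le18\ell$. Using $m\le V$, we also have $b\le26\sqrt{V\,I(Y_0;Y_1)}$. Applying i) to $\bar Y$ gives $\mathsf C(\bar Y)\le\mathsf C(X)+b$, so $\mathsf C(Y)\ge\mathsf C(X)-b$ by (4). Hence $\Delta(Y\mid X)\le2b$. ∎

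**Example 3.2.** The constant 18 cannot be replaced by any number below 3. Take $\pi_1=\mathcal N(0,I)$, so that $\mathsf C(X)=2d$ and $\ell=\pi d/2$, and take $Y_1=-Y_0$.

An admissible process can be written as $\omega_t=\sqrt d\,r_te_t$, where $r_t^2=t^2+(1-t)^2$ and $e_t$ is a unit vector in $L^2$. Since $e_1=-e_0$, the curve $e$ has length at least $\pi$. We have $\int r^{-2}=\pi/2$ and $\int\dot r^2=2-\pi/2$. By Cauchy–Schwarz,

$$F(\omega)=d\int_0^1\big(\dot r_t^2+r_t^2\|\dot e_t\|_{L^2}^2\big)dt\ge d\Big(2-\frac\pi2+2\pi\Big)=\mathsf C(X)+3\ell.$$

The slack of this coupling is at least $(3-4/\pi)\ell$.

**Example 3.3.** The theorem does not extend to arbitrary $X$. Let $d=1$ and $X^*=(X_0,\operatorname{sign}X_0)$, which is optimal for a two-point target. A continuous process with the marginals of $X_t^*$ satisfies $|\omega_t|\ge t$ for all $t$, so it never changes sign. Thus $F^+(Y\mid X^*)=\infty$ for every coupling $Y$ whose law differs from that of $X^*$.

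**Remark: chaining.** The proof of iii) gives $\mathsf C(X)-\min_Y\mathsf C(Y)\le18\ell$. So the first rectification removes at least $1/18$ of the optimality gap. Up to the constant, this consequence is a known form of Gaussian chaining [JLi25, Zad26]; see [AAV18] for chaining with mutual information. Those arguments bound a correlation. Theorem 3.1 realizes the coupling by a process that meets a continuum of exact marginal constraints.

### 3.2 Rearranging the Noise

The following lemma is a conditional version of the argument of Otto and Villani [OV00]. It removes the dependence of a Gaussian vector on a new label $B'$, while keeping the vector independent of an old label $B$ at all times.

**Lemma 3.4.** *Let $A,B,B'$ be random vectors, with $A\sim\mathcal N(0,I)$ independent of $B$. There is a process $(A_u)_{u\in[0,1]}$ with $A_0=A$, generated from $(A,B,B')$ and fresh randomness, such that*

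*i) each $A_u$ has law $\mathcal N(0,I)$ and is independent of $B$;*

*ii) $A_1$ is independent of $(B,B')$;*

*iii) $\mathbb E\int_0^1\|\dot A_u\|^2du\le2\min\{I(A;B'\mid B),\,2d\}$.*

*Proof.* Let $\xi$ be a fresh standard Gaussian. The process $A\cos\frac{\pi u}2+\xi\sin\frac{\pi u}2$ satisfies i) and ii), with energy $\pi^2d/4\le4d$. It remains to obtain the other bound when $K_0:=I(A;B'\mid B)$ is finite.

Put $a=1-u$ and $\hat A_u=aA+\sqrt{1-a^2}\,\xi$. This process also satisfies i) and ii). For $u>0$, let $h_u$ be the conditional density of $\hat A_u$ given $(B,B')$, relative to $\mathcal N(0,I)$. Gaussian integration by parts gives

$$v_u:=\mathbb E\big[\partial_u\hat A_u\mid\hat A_u,B,B'\big]=-\frac1a\nabla\log h_u(\hat A_u).$$

Let $K_u=I(\hat A_u;(B,B'))$. At $u=0$ this equals $K_0$, because $A$ is independent of $B$. Conditionally on the labels, $\hat A_u$ follows the Ornstein–Uhlenbeck semigroup at time $-\log a$. The de Bruijn identity and the exponential decay of relative entropy [BGL14, Section 5.2] give

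$$\partial_uK_u=-a\,\mathbb E\|v_u\|^2,\qquad K_u\le a^2K_0.$$

Integrating by parts,

$$\int_0^1\mathbb E\|v_u\|^2du\le K_0+\int_0^1\frac{K_u}{a^2}\,du\le2K_0 .$$

Now take a rectified flow of the triple $(\hat A_u,B,B')$. Its last two components are constant. It has the same marginal laws as the triple, and its energy is at most $2K_0$. Sample it conditionally on its initial value being $(A,B,B')$. ∎

### 3.3 Proof of Theorem 3.1 i)

Write $H=\min\{I(Y_0;Y_1),2d\}$. Fix $\sigma>0$ and $n\ge2$, and put $s_k=4^{k-n}\sigma$ for $0\le k\le n$.

**The guesses.** Set $B_n=Y_1$. For $k=n,\dots,1$, let $W_k=\xi_k+s_kB_k$, where $\xi_k$ is a fresh standard Gaussian. Then draw $B_{k-1}$ from the conditional law of $X_1$ given $X_0+s_kX_1=W_k$. This is the noising and resampling step of the proximal sampler [LST21]. We obtain a Markov chain

$$Y_0\to B_n\to W_n\to B_{n-1}\to\cdots\to W_1\to B_0 .$$

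Both $(W_k,B_k)$ and $(W_k,B_{k-1})$ have the law of $(X_0+s_kX_1,X_1)$. So at time $s_k$, a particle at $W_k$ can exchange one guess for the other without moving.

**The energy identity.** We will build a continuous process $(w_s)_{s\ge0}$ which, on each of finitely many intervals, has the form

$$w_s=A_s+sB,\qquad A_s\sim\mathcal N(0,I)\text{ independent of }B, \tag{5}$$

where $B$ is one of the guesses. With $s=t/(1-t)$, put

$$\omega_t=(1-t)w_s=(1-t)A_s+tB.$$

Then $\omega_t$ has the law of $X_t$, and $\dot\omega_t=B-A_s+(1-t)\partial_tA_s$. The quantities $\mathbb E\|A_s\|^2$ and $\mathbb E[A_s\cdot B]$ are constant in $s$. So $\partial_tA_s$ is orthogonal in $L^2$ to $B-A_s$ at almost every time. Since $ds/dt=(1-t)^{-2}$,

$$F(\omega)=\mathsf C(X)+\mathbb E\int_0^\infty\|\partial_sA_s\|^2ds, \tag{6}$$

where the integral is taken interval by interval. Only the rearrangement of the noise has to be paid for.

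**The first interval.** Apply Lemma 3.4 with $A=Y_0$, a constant old label, and the new label $B_0$. Its endpoint $\tilde Y_0$ is a standard Gaussian independent of $B_0$, and

$$\mathbb E\|\tilde Y_0-Y_0\|^2\le2I(Y_0;B_0)\le2J(s_1). \tag{7}$$

Set $w_s=\tilde Y_0+sB_0$ on $[0,s_0]$.

**The inductive step.** Suppose that $w$ has been built on $[0,s_k]$, with $k<n$, and that:

(a) $(w_{s_k},B_k)$ has the law of $(X_0+s_kX_1,X_1)$;

(b) $w_{s_k}$ is a function of $(Y_0,B_0,\dots,B_k)$ and of randomness $R_k$ that is independent of the whole chain.

Both properties hold for $k=0$. On $[s_k,s_{k+1}]=[s_k,4s_k]$ we use (5) with $B=B_k$, starting from $A=w_{s_k}-s_kB_k$. The interval is split in two.

*On $[s_k,3s_k]$*, run the process of Lemma 3.4 for $(A,B_k,B_{k+1})$, rescaled linearly in time. Given $B_k$, the variables $(B_0,\dots,B_{k-1},R_k)$ are independent of $(Y_0,B_{k+1})$. By (b), data processing and the Markov property,

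$$I(A;B_{k+1}\mid B_k)\le I(Y_0;B_{k+1}\mid B_k)\le I(Y_0;B_{k+1}).$$

For $k\le n-2$, the right side is at most $I(B_{k+2};W_{k+2})=J(s_{k+2})$. For $k=n-1$, it equals $I(Y_0;Y_1)$. The contribution to (6) is therefore at most $J(s_{k+2})/s_k$ in the first case and $H/s_{n-1}$ in the second. At time $3s_k$, the noise is a standard Gaussian independent of $(B_k,B_{k+1})$.

*On $[3s_k,4s_k]$*, consider $A^*=W_{k+1}-s_{k+1}B_k$, which is a standard Gaussian independent of $B_k$. Since $B_{k+1}\to W_{k+1}\to B_k$ is a Markov chain,

$$I(A^*;B_{k+1}\mid B_k)=I(W_{k+1};B_{k+1}\mid B_k)\le J(s_{k+1}).$$

Take the joint law of $(B_k,B_{k+1})$ and the process that Lemma 3.4 gives for $(A^*,B_k,B_{k+1})$, and reverse time. The reversed process starts from a standard Gaussian independent of $(B_k,B_{k+1})$, which is exactly the law of our current state.

Continue with a sample of the reversed process conditioned on that state, using fresh randomness and rescaling time linearly. This contributes at most $2J(s_{k+1})/s_k$ to (6). At the end, $(w_{s_{k+1}},B_k,B_{k+1})$ has the law of $(W_{k+1},B_k,B_{k+1})$. Hence (a) and (b) hold for $k+1$.

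**The last interval.** For $s\ge s_n$, set $w_s=w_{s_n}+(s-s_n)Y_1$. By (a), this has the form (5) with constant noise. The process $\omega$ therefore has all the required marginals, and its endpoints are $(\tilde Y_0,Y_1)$. Summing the contributions,

$$F(\omega)\le\mathsf C(X)+24\sum_{k=1}^n\frac{J(s_k)}{s_k}+\frac{4H}{\sigma}.$$

**Passing to the limit.** Let $n\to\infty$ with $\sigma$ fixed. Then $s_1\to0$, so $\tilde Y_0\to Y_0$ in $L^2$ by (7). Lower semicontinuity gives

$$F^+(Y\mid X)\le\mathsf C(X)+24\sum_{j\ge0}\frac{J(4^{-j}\sigma)}{4^{-j}\sigma}+\frac{4H}\sigma .$$

Average over $\sigma\in[\tau/4,\tau]$ against the probability measure $d\sigma/(\sigma\log4)$:

$$F^+(Y\mid X)\le\mathsf C(X)+\frac{24}{\log4}\int_0^\tau\frac{J(s)}{s^2}\,ds+\frac{12}{\log 4}\,\frac H\tau .$$

Since $24/\log4<18$, the claim follows from (3). ∎

## 4 Processes with Constant Marginal Laws

Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\gamma$ be a coupling of $\mu$ with itself. A *route* for $\gamma$ is a random absolutely continuous curve $\omega$ with endpoint law $\gamma$. A *shuffle* is a route with $\mathrm{Law}(\omega_t)=\mu$ for all $t$. Put

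$$\mathcal A(\gamma)=\inf_{\text{shuffles}}F(\omega)^{1/2},\qquad D(\gamma)=\Big(\int\|x-y\|^2d\gamma\Big)^{1/2}.$$

A route has a length $|\omega|$ and, as in congested transport [CJS08], a traffic measure

$$\Theta(E)=\mathbb E\int_0^1\mathbf 1_E(\omega_t)\|\dot\omega_t\|\,dt.$$

Define

$$\mathcal R(\gamma)=\inf_{\text{routes}}\Big\{\big(\mathbb E|\omega|^2\big)^{1/2}+\Big\|\frac{d\Theta}{d\mu}\Big\|_{L^2(\mu)}\Big\},$$

where the second term is infinite unless $\Theta\ll\mu$. This problem has no constraint at intermediate times and does not depend on how the curves are parametrized.

The next theorem has the form of the congestion-plus-dilation bound for packet routing [LMR94]. The choice of speeds in its proof is related to the pipe widths of [SZ24].

**Theorem 4.1.** *For every $\mu$ and $\gamma$, $\ \frac12\mathcal R(\gamma)\le\mathcal A(\gamma)\le6\,\mathcal R(\gamma)$.*

*Proof.* For a shuffle and a Borel function $g\ge0$, Cauchy–Schwarz gives

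$$\int g\,d\Theta\le\|g\|_{L^2(\mu)}F(\omega)^{1/2}. \tag{8}$$

Also $\mathbb E|\omega|^2\le F(\omega)$. This proves the lower bound. For the upper bound, take a route whose objective $R$ is finite, and let $\theta$ be a finite Borel version of $d\Theta/d\mu$.

*Step 1: choosing the speed.* Traverse each nonconstant curve at speed $\theta(z)+|\omega|$ when it is at the point $z$. This takes time at most $1$. Then wait at the endpoint until time $1$.

The expected time spent moving in a set $E$ is at most $\int_{E\cap\{\theta>0\}}\theta^{-1}d\Theta\le\mu(E)$. The expected time spent waiting in $E$ is also at most $\mu(E)$. Denote the reparametrized route again by $\omega$, and let $\rho_t=\mathrm{Law}(\omega_t)$. Using Minkowski's inequality for the energy, we obtain

$$\bar\rho:=\int_0^1\rho_t\,dt\le2\mu,\qquad F(\omega)\le R^2 .$$

*Step 2: passengers and fillers.* We define two processes on $[0,3]$ whose laws add up to $\mu+\bar\rho$ at every time. Let $U$ be uniform on $[0,1]$ and independent of the routes.

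A *passenger* waits at $\omega_0$ until time $U$, follows $\omega$ for one unit of time, and then waits at $\omega_1$.

For a *filler*, glue two copies of the route end to start, which is possible because $\rho_1=\rho_0=\mu$. This gives a curve $\tilde\omega$ on $[0,2]$. The filler starts at $\tilde\omega_U$ and follows the curve to $\tilde\omega_1$. It waits there for one unit of time, and then continues to $\tilde\omega_{1+U}$, arriving at time $2$. During $[2,3]$ it follows the curve backwards to $\tilde\omega_U$.

For $r\in[0,1]$, the two laws are as follows.

| time | passenger | filler |
|---|---|---|
| $r$ | $(1-r)\mu+\int_0^r\rho_t\,dt$ | $r\mu+\int_r^1\rho_t\,dt$ |
| $1+r$ | $r\mu+\int_r^1\rho_t\,dt$ | $(1-r)\mu+\int_0^r\rho_t\,dt$ |
| $2+r$ | $\mu$ | $\bar\rho$ |

The passenger spends energy $F(\omega)$. The filler spends $2F(\omega)$ and returns to its starting point.

*Step 3: three rounds.* Give each particle a route and an independent uniform index in $\{1,2,3\}$. In round $j$, the particles with index $j$ travel as passengers.

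Every other particle is then at one end of its own route, so its position $z$ has law $\mu$. It becomes a filler with probability $\frac12\frac{d\bar\rho}{d\mu}(z)$, and otherwise stays still. A filler follows a fresh copy of the filler process conditioned to start at $z$.

The passengers and fillers together have distribution $(\mu+\bar\rho)/3$ throughout the round. Hence the total law remains $\mu$. After three rounds, each particle has moved from $\omega_0$ to $\omega_1$. The total time is $9$ and the total energy is $3F(\omega)$. Rescaling to unit time gives $\mathcal A(\gamma)^2\le27R^2$. ∎

## 5 The Surrogate at Straight Couplings

Let $S=\operatorname{supp}\pi_0$. We call $X$ *regular straight* if $X_1=T(X_0)$ and, for some $\Lambda$, all the maps

$$\Phi_t=(1-t)\,\mathrm{id}+tT,\qquad t\in[0,1],$$

are $\Lambda$-bi-Lipschitz on $S$. An example is the optimal coupling given by $T=\nabla\phi$ with $\Lambda^{-1}I\preceq\nabla^2\phi\preceq\Lambda I$. We measure the distance from $Y$ to $X$ by

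$$\mathsf d(Y,X)^2=\mathbb E\|Y_1-T(Y_0)\|^2.$$

All balls below are balls of $S$. The measure $\pi_0$ is *doubling* if $\pi_0(2B)\le C\pi_0(B)$ for every ball $B$. Since $\pi_0$ is finite, this forces $S$ to be compact.

It supports a *$(1,q)$-Poincaré inequality* if there are $C,\lambda$ such that, for every Lipschitz $f$ and every ball $B$ of radius $r$,

$$\frac1{\pi_0(B)}\int_B|f-f_B|\,d\pi_0\le Cr\Big(\frac1{\pi_0(\lambda B)}\int_{\lambda B}(\operatorname{Lip}f)^q\,d\pi_0\Big)^{1/q}.$$

Here $f_B$ is the mean of $f$ on $B$, and $\operatorname{Lip}f$ is its pointwise Lipschitz constant.

**Theorem 5.1.** *Let $X$ be regular straight and let $\pi_0$ be doubling. The following statements are equivalent.*

*i) There is $K$ such that $\Delta(Y\mid X)\le K\,\mathsf d(Y,X)^2$ for all couplings $Y$.*

*ii) There is $\kappa$ such that $\mathcal A(\gamma)\le\kappa D(\gamma)$ for all couplings $\gamma$ of $\pi_0$ with itself.*

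*iii) $\pi_0$ supports a $(1,2)$-Poincaré inequality.*

Statement ii) is the sharp Shnirelman inequality for generalized flows. In particular, it holds for any density bounded above and below on a bounded connected Lipschitz domain.

*Proof.* The equivalence of i) and ii) follows from Lemma 5.2 below. Indeed, $Y\mapsto\mathrm{Law}(Y_0,T^{-1}(Y_1))$ is onto the self-couplings of $\pi_0$, and $\mathsf d(Y,X)$ is within a factor $\Lambda$ of the corresponding $D(\gamma)$.

iii) → ii). By the theorem of Keith and Zhong [KZ08], a $(1,q)$-Poincaré inequality holds for some $q<2$. By [Eri19, Theorem 1.5], there is then a constant $L$ with the following property. For every continuous $g\ge0$, any $x,y\in S$ are joined by a curve $\omega$ in $S$ with

$$|\omega|\le L\|x-y\|,\qquad\int_\omega g\le L\|x-y\|\big(M_qg(x)+M_qg(y)\big). \tag{9}$$

Here $M_qg=(Mg^q)^{1/q}$, and $M$ is the centered maximal operator of $\pi_0$. Since $q<2$, the maximal theorem gives $\|M_qg\|_2\le L'\|g\|_2$.

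Let $\mathcal P$ be the set of laws of $S$-valued routes for $\gamma$ whose curves are $L\|\omega_1-\omega_0\|$-Lipschitz. This set is convex, and it is weakly compact by Arzelà–Ascoli. Let $\mathcal G$ be the convex set of continuous $g\ge0$ with $\|g\|_{L^2(\pi_0)}\le1$.

The function $(P,g)\mapsto\int g\,d\Theta_P$ is affine in each variable. It is lower semicontinuous in $P$ and continuous in $g$ for the uniform norm.

Fix $g\in\mathcal G$. For each $(x,y)$, choose measurably an $L\|x-y\|$-Lipschitz curve from $x$ to $y$ in $S$ that minimizes $\int_\omega g$ [BP73]. By (9) and Cauchy–Schwarz, the resulting $P$ satisfies

$$\int g\,d\Theta_P\le2LL'D(\gamma).$$

Sion's minimax theorem [Sio58] gives a single $P\in\mathcal P$ that satisfies this bound for all $g\in\mathcal G$. For this $P$ we have $\|d\Theta_P/d\pi_0\|_2\le2LL'D(\gamma)$. Theorem 4.1 now gives $\mathcal A(\gamma)\le6(L+2LL')D(\gamma)$.

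ii) → iii). We may assume $\kappa\ge1$. Fix a Lipschitz $f$, a ball $B$ of radius $r$, and a median $a$ of $f$ on $B$. For $h>0$, let

$$E_0=B\cap\{f\le a\},\qquad E_1=B\cap\{f\ge a+h\},\qquad\alpha=\pi_0(E_1)\le\pi_0(E_0).$$

Suppose that $\alpha>0$. Let $\gamma$ exchange $\pi_0|_{E_1}$ with $\frac{\alpha}{\pi_0(E_0)}\pi_0|_{E_0}$ and fix the remaining mass. Then $D(\gamma)^2\le8\alpha r^2$, so $\gamma$ has a shuffle with energy at most $9\kappa^2\alpha r^2$. Its curves lie in $S$ almost surely.

By Markov's inequality, the curves of length at least $5\kappa r$ have mass at most $9\alpha/25$. So curves of total mass at least $\alpha/2$ run from $E_1$ to $E_0$ inside $\lambda B$, where $\lambda=1+5\kappa$. Along each of them, the integral of $\operatorname{Lip}f$ is at least $h$. Applying (8) to $g=\mathbf 1_{\lambda B}\operatorname{Lip}f$ gives

$$\frac{h\alpha}2\le3\kappa r\sqrt\alpha\,\|g\|_2,\qquad\text{so}\qquad\alpha\le\frac{36\kappa^2r^2\|g\|_2^2}{h^2}.$$

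The same argument applies to $-f$. Hence the fraction of $B$ on which $|f-a|\ge h$ is at most $\min\{1,N^2/h^2\}$, where $N^2=72\kappa^2r^2\|g\|_2^2/\pi_0(B)$. Integrating in $h$ bounds the mean of $|f-a|$ on $B$ by $2N$. The mean of $|f-f_B|$ is then at most $4N$, and doubling gives iii). ∎

The remaining lemma does not need doubling. Together with Theorem 4.1, it gives a two-sided estimate at each individual coupling $Y$.

**Lemma 5.2.** *Let $X$ be regular straight, let $Y$ be a coupling, and put $\gamma=\mathrm{Law}(Y_0,T^{-1}(Y_1))$. There is $C_\Lambda$, depending only on $\Lambda$, such that*

$$C_\Lambda^{-1}\mathcal A(\gamma)^2\le\Delta(Y\mid X)+\mathsf d(Y,X)^2\le C_\Lambda\,\mathcal A(\gamma)^2 .$$

*Proof.* Let $u=T-\mathrm{id}$, which is $(\Lambda+1)$-Lipschitz. The set $\{(t,\Phi_t(x)):t\in[0,1],\,x\in S\}$ is closed. So any process $\omega$ admissible in (1) can almost surely be written as $\omega_t=\Phi_t(\eta_t)$ for all $t$. We have

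$$\omega_{t+h}-\omega_t-h\,u(\eta_t)=\Phi_{t+h}(\eta_{t+h})-\Phi_{t+h}(\eta_t).$$

Hence $\eta$ is absolutely continuous exactly when $\omega$ is. The relation $\omega_t=\Phi_t(\eta_t)$ is therefore a bijection between admissible processes and shuffles for $\gamma$. Moreover, for almost every $t$,

$$\Lambda^{-1}\|\dot\eta_t\|\le\|\dot\omega_t-u(\eta_t)\|\le\Lambda\|\dot\eta_t\|.$$

Put $e_t=\|\dot\omega_t-(\omega_1-\omega_0)\|$ and $\delta=\|\omega_1-T(\omega_0)\|$. Since

$$\omega_1-\omega_0-u(\eta_t)=\big(\omega_1-T(\omega_0)\big)-\big(u(\eta_t)-u(\eta_0)\big),$$

we obtain

$$e_t\le\Lambda\|\dot\eta_t\|+\delta+(\Lambda+1)\int_0^t\|\dot\eta\|,\qquad\delta\le\Lambda\int_0^1\|\dot\eta\|,$$

$$\|\dot\eta_t\|\le\Lambda\Big(e_t+\delta+(\Lambda+1)\int_0^t\|\dot\eta\|\Big).$$

The first line bounds $\int e_t^2dt+\delta^2$ by $C_\Lambda\int\|\dot\eta_t\|^2dt$. The second line and Grönwall's inequality give the reverse bound. Take expectations and infima, and use (2). ∎

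## 6 Discussion and Open Questions

1. The best upper constant in Theorem 3.1 ii) lies between 3 and 18. Is the Gaussian target of Example 3.2 extremal?

2. We have not estimated the surrogate at general intermediate iterates, and Example 3.3 rules out a bound valid for all $X$. The smoothed rectification of [HCD25] mixes fresh Gaussian noise into $X_0$ at each step. How fast can the surrogate grow as the noise level tends to zero?

3. Posterior resampling makes sense for any source, but Lemma 3.4 and the I-MMSE formula use Gaussianity. For which sources is $\sup_YF^+(Y\mid X)-\mathsf C(X)$ bounded by a constant multiple of the training loss, uniformly over targets?

4. The processes constructed here use auxiliary randomness and exact posterior samples. When $Y$ is given by a map, can a comparable energy be attained by an ODE whose drift is learned by regression?

## References

[AAV18] A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

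[AF09] L. Ambrosio, A. Figalli. Geodesics in the space of measure-preserving maps and plans. *Arch. Ration. Mech. Anal.* 194, 2009.

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[Bar19] A. Baradat. Continuous dependence of the pressure field with respect to endpoints for ideal incompressible fluids. *Calc. Var. PDE* 58, 2019.

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BP73] L. D. Brown, R. Purves. Measurable selections of extrema. *Ann. Statist.* 1, 1973.

[Bre89] Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2, 1989.

[CJS08] G. Carlier, C. Jimenez, F. Santambrogio. Optimal transportation with traffic congestion and Wardrop equilibria. *SIAM J. Control Optim.* 47, 2008.

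[Eri19] S. Eriksson-Bique. Alternative proof of Keith–Zhong self-improvement and connectivity. *Ann. Acad. Sci. Fenn. Math.* 44, 2019. arXiv:1610.02129.

[GSV05] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[HCD25] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.

[JLi25] J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

[KZ08] S. Keith, X. Zhong. The Poincaré inequality is an open ended condition. *Ann. of Math.* 167, 2008.

[LGL22] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

[Liu22] Q. Liu. Rectified flow: A marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.

[LMR94] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.

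[LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[Mai13] J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013.

[OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[Shn94] A. Shnirelman. Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4, 1994.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[SZ24] S. Schiffer, M. Zizza. On incompressible flows in discrete networks and Shnirelman's inequality. arXiv:2410.01576, 2024.

[SZ26] S. Schiffer, M. Zizza. On Shnirelman's inequality in 2D: Irreversible behavior and Euler–Lagrange variational formulation. arXiv:2609.31294, 2026.

[Zad26] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
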